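\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\Err}{\operatorname{Err}^*}
\newcommand{\rD}{\mathrm D}
\newcommand{\rS}{\mathrm S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cW}{\mathcal W}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\ii}{\mathrm i}

\title{Sharp Threshold and Gaussian Window for Node Localization with
Hybrid Distance-Spectral Encodings on Random Regular Graphs}
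\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A hybrid positional encoding labels each node by its distances to $k$ random
anchors and by $m$ low-frequency Laplacian energies quantized at step $\eta$.
We determine when this label identifies a node of a random $r$-regular graph
on $n$ vertices, for fixed $r\ge3$ and $n^{-c(r)}\le\eta\le1$. The optimal
error drops from one to zero when $kh_{\rD}+mh_{\rS}$ crosses $\log n$, where
$h_{\rD}$ and $h_{\rS}$ are the Shannon entropies of a discretized Gumbel
variable and of a quantized squared Gaussian. When $k+m\to\infty$, the error
inside the critical window follows an explicit Gaussian curve. The result
concerns the actual Laplacian eigenvectors. Earlier achievability theorems
needed $k/\log n\to\infty$, together with a Gaussian surrogate or an unproved
collision hypothesis. The main tool is a Gaussian upper bound for the
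empirical law of a growing number of eigenvectors that stays sharp on sets of
probability $1/n$. We also show that the metric dimension of the graph is
$\Theta(\log n)$.
\end{abstract}

\section{Introduction}

Graph learning models often receive a positional code along with each node.
Laplacian eigenvectors \cite{dwivedi,lim} and distances to sampled anchors
\cite{you} are two standard choices, and modern architectures combine several
such signals \cite{gps}. A decoder that sees only the code cannot tell apart
nodes that share it, so the resolution of a code can be studied apart from any
architecture.

Yan et al.\ \cite{yan,yan0} developed this point of view for the code made of
$k$ anchor distances and $m$ quantized Laplacian energies. On random regular
graphs, their explicit converse applies when $k=O(\log n/\log\log n)$, whereas
their achievability theorem needs $k/\log n\to\infty$. That theorem also
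replaces the eigenvectors by independent Gaussian fields, and its counterpart
for the true eigenvectors is conditional.

\textbf{Motivation.} These results leave a quantitative question open:
\textit{how much information does one anchor or one actual eigenvector carry,
and exactly how many of them are needed?}

We show that, for the purpose of localization, the $k+m$ coordinates behave as
independent letters with explicit laws. If $h_{\rD},h_{\rS}$ are the entropies
of these laws and $\sigma_{\rD}^2,\sigma_{\rS}^2$ their information variances,
then for $k+m\to\infty$ and $n^{-c(r)}\le\eta\le1$ the optimal error is
\begin{equation}\label{eq:window}
\Err(F)=\Phi\!\left(\frac{\log n-kh_{\rD}-mh_{\rS}}
{\sqrt{k\sigma_{\rD}^2+m\sigma_{\rS}^2}}\right)+o_{\PP}(1),
\end{equation}
where $\Phi$ is the standard normal distribution function.

\textbf{Contributions.}
\begin{enumerate}
\item We prove matching converse and achievability bounds for the actual
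hybrid code, for all $k$ and $m$, including $k=0$ and $m=0$
(Theorem~\ref{thm:main}). The threshold is set by Shannon entropy. The
collision criterion of \cite{yan} can miss it by a constant factor
(Proposition~\ref{prop:collision}).
\item We bound the two-point empirical law of up to $\log^2n$ low-frequency
eigenvectors by that of independent Gaussian waves, with multiplicative error
$1+o(1)$ (Theorem~\ref{thm:spectral}). The bound holds for any choice of
eigenbasis and uses no lower bound on eigenvalue gaps.
\item We show that a random anchor separates any given pair of nodes with
probability bounded away from zero. As a result, the metric dimension has
order exactly $\log n$ (Corollary~\ref{cor:md}).
\end{enumerate}

\section{Literature Review}

\subsection{Spectral Coordinates of Random Regular Graphs}

Backhausz and Szegedy \cite{bs} proved that almost eigenvectors converge
locally to Gaussian waves of some variance in $[0,1]$; see \cite{dm} for other
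graph models. He, Huang and Yau \cite{hhy} proved that a fixed number of edge
eigenvectors converge to independent waves of variance one. Berry--Esseen
estimates at the edge are stated in \cite{nagel}. In the bulk, He, Huang and
Wang \cite{hhw} obtained polynomially accurate fourth moments and Gaussian
limits for any fixed number of eigenvectors. These results give weak
convergence or additive error bounds. Localization requires relative estimates
for cells of mass about $1/n$, in a dimension that may grow like $\log n$.

Our spectral inputs are the local law and delocalization of Huang and Yau
\cite{hy} and the eigenvalue rigidity of Huang, McKenzie and Yau
\cite{hmy,hmy2}.

\subsection{Distances and Metric Dimension}

The distance between two random vertices has a known limit law \cite{hhm},
which on regular graphs is the discrete Gompertz, or reflected Gumbel, law
\cite{tbkk}. We need a version that holds in one sampled graph for all pairs
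of sources at once. The metric dimension of Erd\H{o}s--R\'enyi graphs of
growing degree is studied in \cite{bmp,dhm}, and the entropy argument in our
lower bound is the one used in \cite{dhm}. For random regular graphs of fixed
degree, the best upper bound we know of is $\log^2n$, due to Mathieu and Zhou
\cite{mz}.

\subsection{Relation to Closest Prior Work}

The model, the identity \eqref{eq:image} and the use of pair collisions for
achievability come from \cite{yan,yan0}. The main theorem of \cite{yan}
assumes $\log n\ll k\ll\log^2n$ and
\begin{equation}\label{eq:old}
\frac{c_rk}{4\log n}+m\log\frac1{C\eta\log(e/\eta)}\ge(1+\varepsilon)\log n ,
\end{equation}
and concludes that the surrogate code localizes. The first term of
\eqref{eq:old} is $o(\log n)$. We replace the two rates in \eqref{eq:old} by
the optimal ones, drop the restriction on $k$, and treat the actual
eigenvectors without a collision hypothesis. Corollary~\ref{cor:main}(iii)
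already implies both that theorem and its conditional counterpart, for every
$m$ and $\eta$.

Several ideas in the proofs are borrowed. Resampling the boundary of a ball is
due to Bauerschmidt, Huang and Yau \cite{bhy}. Writing an edge eigenvector as
a Poisson integral of resampled boundary values is the mechanism of
\cite{hhy}. Inserting a subgraph into random edges is a device of the cavity
method. The form of \eqref{eq:window} is familiar from second-order source
coding \cite{strassen}. The new step is to resample around polynomially many
pairs at once and to compare all outcomes with a single reference graph. This
makes a union bound over all possible eigenvector frames affordable, and it
yields multiplicative errors.

\section{Problem Formulation}

Fix $r\ge3$ and put $q=r-1$. Let $G=(V,E)$ be a uniformly random simple
$r$-regular graph on $n$ vertices, where $rn$ is even and $n\to\infty$. Write
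$d$ for graph distance and $B(S,t)$ for the set of vertices within distance
$t$ of $S$. Logarithms are natural unless a base is shown. Constants $c,C>0$
depend only on $r$, and ``whp'' means with probability tending to one.

Let $H$ be the adjacency matrix divided by $\sqrt q$, with eigenvalues
$\lambda_1\ge\dots\ge\lambda_n$. Choose orthonormal eigenvectors
$\phi_1,\dots,\phi_n$ by any rule that depends only on $G$. They are also the
normalized Laplacian eigenvectors, listed by increasing frequency. Set
\[
\Psi(v)=\sqrt n\,\bigl(\phi_2(v),\dots,\phi_{m+1}(v)\bigr),\qquad
Z(v)=\bigl(\lfloor\Psi_j(v)^2/\eta\rfloor\bigr)_{j\le m}.
\]
The anchors $\cA=(a_1,\dots,a_k)$ are sampled uniformly without replacement,
independently of $G$. The distance profile and the hybrid code are
\[
D(v)=\bigl(d(v,a_i)\bigr)_{i\le k},\qquad F(v)=\bigl(D(v),Z(v)\bigr).
\]
The parameters $k,m,\eta$ may depend on $n$.

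A decoder knows $G$ and $\cA$ and must recover a uniform vertex from its code.
It can be right on exactly one vertex per code value, so its optimal error is
\begin{equation}\label{eq:image}
\Err(F)=1-|F(V)|/n .
\end{equation}

\section{Theoretical Analysis}

We introduce a code with independent letters, compare each component of $F$
with it, and then state the threshold. The proofs are in the Appendix.

\subsection{The Reference Code}

\begin{definition}
Let $\bar F(t)=\exp\{-rq^t/((r-2)n)\}$ and let $g$ be a standard normal
variable. The two letter laws are
\[
p_{\rD}(t)=\bar F(t-1)-\bar F(t)\quad(t\in\mathbb Z),\qquad
p_{\rS}(z)=\PP\bigl(\lfloor g^2/\eta\rfloor=z\bigr)\quad(z\in\mathbb Z_{\ge0}).
\]
For $\ast\in\{\rD,\rS\}$, let $h_\ast$ and $\sigma_\ast^2$ be the mean and
variance of $-\log p_\ast(X)$ with $X\sim p_\ast$. The reference code $W$ has
law $p=p_{\rD}^{\otimes k}\otimes p_{\rS}^{\otimes m}$. Its information and
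entropy are
\[
\iota_n=-\log p(W),\qquad \cH_n=\EE\iota_n=kh_{\rD}+mh_{\rS}.
\]
\end{definition}

We also write $p(w)$ and $p(z)$ for the marginal masses of a distance word $w$
and a spectral word $z$. The entropy $h_{\rD}$ is a periodic function of
$\log_qn$.

\begin{lemma}[Letter estimates]\label{lem:letters}
Uniformly in $n$ and $0<\eta\le1$, both letter laws have all masses at most
$1-c$. Their informations have variance in $[c,C]$ and third absolute central
moment at most $C$. Moreover $h_{\rD}\le C$, $h_{\rS}=\log(1/\eta)+O(1)$, and
$p_{\rD}(t)\le Cq^{-|t-\log_qn|}$.
\end{lemma}

\subsection{Anchor Distances}

Let $0<\beta\le1/100$ be a constant, to be chosen in terms of $r$. Put
\[
R=\lfloor\tfrac15\log_qn\rfloor,\qquad \ell=\lfloor\beta\log_qn\rfloor,\qquad
\cL=\{t:p_{\rD}(t)\ge\log^{-4}n\}.
\]
A vertex $v$ is \emph{clean} if $B(v,R)$ induces a tree. An ordered pair
$(u,v)$ of distinct clean vertices is \emph{near}, of type $t=d(u,v)$, if
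$d(u,v)\le3\ell$. Otherwise it is \emph{far}, of type $\infty$. We write
$\PP_x$ for probability over a uniform vertex $x$, with $G$ fixed.

\begin{theorem}[Two-source distance law]\label{thm:distance}
There is $c_1=c_1(r)>0$, independent of $\beta$, such that whp the following
hold.
\begin{enumerate}[label=(\alph*)]
\item Uniformly over far pairs $(u,v)$ and $i,j\in\cL$,
\[
\PP_x\bigl(d(u,x)=i,\ d(v,x)=j\bigr)
=\bigl(1+O(\log^{-3}n)\bigr)p_{\rD}(i)p_{\rD}(j).
\]
Likewise $\PP_x(d(u,x)=i)=(1+O(\log^{-3}n))p_{\rD}(i)$ for clean $u$.
\item For all $u\ne v$, clean or not, $\PP_x(d(u,x)=d(v,x))\le e^{-c_1}$.
\end{enumerate}
\end{theorem}

The metric dimension of $G$ is the least size of an anchor set, chosen with
knowledge of $G$, for which $D$ is injective.

\begin{corollary}[Metric dimension]\label{cor:md}
Whp the metric dimension of $G$ lies between $c\log n$ and $C\log n$.
\end{corollary}

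\subsection{Actual Laplacian Coordinates}

For a finite type $t$ set
\[
\nu_t=nrq^{t-1},\qquad \rho_t=q^{-t/2}\bigl(1+t(r-2)/r\bigr),
\]
and set $\nu_\infty=n^2$, $\rho_\infty=0$. There are at most $\nu_t$ pairs of
type $t$. The number $\rho_t$ is the covariance of the edge Gaussian wave at
distance $t$, and $0\le\rho_t\le\rho_1=2\sqrt q/r$. Let $\gamma_t$ be the law
on $\RR^m\times\RR^m$ of $m$ independent pairs of standard normal variables
with correlation $\rho_t$. Write $\Omega^\delta$ for the open
$\delta$-neighborhood of a set $\Omega$ in the sup norm, and put
\[
\Lambda=\log^2n,\qquad \delta=n^{-\beta/10}.
\]

\begin{theorem}[Two-point Gaussian bound]\label{thm:spectral}
There is $b=b(r)>0$ such that the following holds if $\beta\le b/20$ and
$1\le m\le\log^2n$. Fix a deterministic family of at most $\exp(\log^4n)$
Borel sets $\Omega\subseteq[-\Lambda,\Lambda]^{2m}$. Whp,
\begin{equation}\label{eq:spectral}
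|\cP|\le(1+o(1))\,\nu_t\bigl(\gamma_t(\Omega^\delta)+n^{-3}\bigr)
\end{equation}
uniformly over $\Omega$ in the family, types $t$, and sets $\cP$ of pairs of
type $t$ such that
\begin{enumerate}[label=(\roman*)]
\item $(\Psi(u),\Psi(v))\in\Omega$ for every $(u,v)\in\cP$;
\item no vertex lies in more than $n^{-1/10}|\cP|$ pairs of $\cP$.
\end{enumerate}
\end{theorem}

\subsection{Sharp Two-Sided Localization Criterion}

\begin{theorem}[Matching converse and achievability]\label{thm:main}
For each $r\ge3$ there is $c_*>0$ with the following property. For any
sequences $0\le k\le n$, $0\le m\le n-1$, $n^{-c_*}\le\eta\le1$ and
$\omega_n\to\infty$,
\begin{equation}\label{eq:main}
\PP(\iota_n\le\log n-\omega_n)-o_{\PP}(1)
\le\Err(F)\le
\PP(\iota_n\le\log n+\omega_n)+o_{\PP}(1).
\end{equation}
\end{theorem}

Since $\iota_n$ is a sum of $k+m$ independent variables, both sides can be
evaluated.

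\begin{corollary}[Threshold and window]\label{cor:main}
Fix $\varepsilon>0$. In (i) and (ii) assume $n^{-c_*}\le\eta\le1$. All limits
are in probability.
\begin{enumerate}[label=(\roman*)]
\item If $\cH_n\le(1-\varepsilon)\log n$, then $\Err(F)\to1$. If
$\cH_n\ge(1+\varepsilon)\log n$, then $\Err(F)\to0$.
\item If $k+m\to\infty$, then \eqref{eq:window} holds.
\item If $kh_{\rD}\ge(1+\varepsilon)\log n$, then the error tends to zero
whatever the spectral component is.
\item If $m\ge2/c_*$ and $0<\eta\le n^{-c_*}$, then $\Err(F)\to0$ even without
anchors.
\end{enumerate}
\end{corollary}

The criterion of \cite{yan} asks that
$I_{\mathrm H}=-\log\kappa_{\mathrm H}$ exceed $\log n$, where
$\kappa_{\mathrm H}$ is the fraction of pairs of distinct vertices with equal
codes. This sufficient condition is not necessary.

\begin{proposition}[Localization below the collision threshold]
\label{prop:collision}
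For every sufficiently small $\varepsilon>0$, the choice $m=0$,
$k=\lceil(1+\varepsilon)(\log n)/h_{\rD}\rceil$ gives $\Err(F)\to0$ in
probability, while $I_{\mathrm H}\le(1-\varepsilon)\log n$ whp.
\end{proposition}

\section{Conclusions and Limitations}

\subsection{Discussion}

On a random regular graph, an anchor is worth $h_{\rD}$ nats and a Laplacian
energy is worth $h_{\rS}$ nats. The contributions add, and localization needs
$\log n$ nats in total. Collision counts can overstate this cost, because a
few unusually common codes produce most colliding pairs while covering few
vertices.

\subsection{Limitations}

The exponent $c_*$ is small and is not optimized. For $\eta<n^{-c_*}$ we give
only sufficient conditions. We bypass the collision hypothesis of \cite{yan}
and do not prove it as stated. Unlike the deterministic bounds in that paper,
our results are specific to random regular graphs. They are asymptotic, and we
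report no experiments.

\subsection{Future Extensions}

Two questions remain: whether the second eigenvector alone localizes once
$\eta=o(1/n)$, and what the leading constant of the metric dimension is.

\begin{thebibliography}{99}
\bibitem{yan} Z. Yan, Y. Li, H. Li, Z. Xie, C. Liu, Z. Tu, and Y. Wang,
``Converse and collision-based achievability for node localization with hybrid
distance-spectral graph positional encodings,'' arXiv:2608.30152, 2026.
\bibitem{yan0} Z. Yan, Z. Xie, C. Liu, Y. Lv, and R. Duan,
``Information-theoretic limits of node localization under hybrid graph
positional encodings,'' arXiv:2603.25030, 2026.
\bibitem{dwivedi} V. P. Dwivedi et al., ``Benchmarking graph neural
networks,'' \emph{J. Mach. Learn. Res.}, vol.~24, 2023.
\bibitem{lim} D. Lim et al., ``Sign and basis invariant networks for spectral
graph representation learning,'' in \emph{Proc. ICLR}, 2023.
\bibitem{you} J. You, R. Ying, and J. Leskovec, ``Position-aware graph neural
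networks,'' in \emph{Proc. ICML}, 2019.
\bibitem{gps} L. Ramp\'a\v{s}ek et al., ``Recipe for a general, powerful,
scalable graph Transformer,'' in \emph{Proc. NeurIPS}, 2022.
\bibitem{bs} \'A. Backhausz and B. Szegedy, ``On the almost eigenvectors of
random regular graphs,'' \emph{Ann. Probab.}, vol.~47, 2019.
\bibitem{dm} A. Dembo and T. McKenzie, ``The Gaussian wave for graphs of
finite cone type,'' arXiv:2603.04386, 2026.
\bibitem{hhy} Y. He, J. Huang, and H.-T. Yau, ``Gaussian waves and edge
eigenvectors of random regular graphs,'' arXiv:2502.08897, 2025.
\bibitem{nagel} L. Nagel, ``Quantitative edge eigenvector universality for
random regular graphs: Berry--Esseen bounds with explicit constants,''
arXiv:2507.12502, 2025.
\bibitem{hhw} Y. He, J. Huang, and X. Wang, ``Bulk universality of random
regular graphs,'' arXiv:2610.08127, 2026.
\bibitem{hy} J. Huang and H.-T. Yau, ``Spectrum of random $d$-regular graphs
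up to the edge,'' \emph{Comm. Pure Appl. Math.}, vol.~77, 2024.
\bibitem{hmy} J. Huang, T. McKenzie, and H.-T. Yau, ``Optimal eigenvalue
rigidity of random regular graphs,'' arXiv:2405.12161, 2024.
\bibitem{hmy2} J. Huang, T. McKenzie, and H.-T. Yau, ``Ramanujan property and
edge universality of random regular graphs,'' arXiv:2412.20263.
\bibitem{hhm} R. van der Hofstad, G. Hooghiemstra, and P. Van Mieghem,
``Distances in random graphs with finite variance degrees,'' \emph{Random
Structures Algorithms}, vol.~27, 2005.
\bibitem{tbkk} I. Tishby, O. Biham, R. K\"uhn, and E. Katzav, ``The mean and
variance of the distribution of shortest path lengths of random regular
graphs,'' arXiv:2202.11368, 2022.
\bibitem{bmp} B. Bollob\'as, D. Mitsche, and P. Pra{\l}at, ``Metric dimension
for random graphs,'' \emph{Electron. J. Combin.}, vol.~20, no.~4, 2013.
\bibitem{dhm} J. D\'iaz, H. Hartle, and C. Moore, ``The metric dimension of
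sparse random graphs,'' arXiv:2504.21244, 2025.
\bibitem{mz} C. Mathieu and H. Zhou, ``A simple algorithm for graph
reconstruction,'' in \emph{Proc. ESA}, 2021.
\bibitem{bhy} R. Bauerschmidt, J. Huang, and H.-T. Yau, ``Local Kesten--McKay
law for random regular graphs,'' \emph{Comm. Math. Phys.}, vol.~369, 2019.
\bibitem{strassen} V. Strassen, ``Asymptotische Absch\"atzungen in Shannons
Informationstheorie,'' in \emph{Trans. Third Prague Conf. Information Theory},
1962.
\bibitem{wormald} N. C. Wormald, ``Models of random regular graphs,'' in
\emph{Surveys in Combinatorics}, Cambridge Univ. Press, 1999.
\bibitem{bv} B. Bollob\'as and W. Fernandez de la Vega, ``The diameter of
random regular graphs,'' \emph{Combinatorica}, vol.~2, 1982.
\end{thebibliography}

\appendices
\section{Theoretical Derivations}

Inequalities are asserted for large $n$. We use the configuration model, a
uniform perfect matching of $rn$ half-edges with $r$ at each vertex. It is
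simple with probability bounded away from zero, and it is then distributed as
$G$ \cite{wormald}. Hence its whp events hold whp for $G$.

A ball of radius $t$ has at most $(rq^t-2)/(r-2)\le3q^t$ vertices, and the
first bound is attained when the ball is a tree. In particular, at most
$n^{4\beta}$ vertices lie within distance $3\ell$ of a given vertex.

\subsection{Proof for the Reference Code}

\begin{proof}[Proof of Lemma~\ref{lem:letters}]
After a shift by an integer $\log_qn+O(1)$, the law $p_{\rD}$ becomes
$j\mapsto e^{-xq^j}-e^{-xq^{j+1}}$ for some $x\in[1,q]$. These masses are
positive, continuous in $x$ and at most $Cq^{-|j|}$. So the moments of the
information are continuous in $x$. Its variance is positive because the masses
are not all equal. Compactness gives the claims for $p_{\rD}$.

The variable $y=g^2$ has the decreasing density $e^{-y/2}/\sqrt{2\pi y}$, so
every mass of $p_{\rS}$ is at most $\PP(g^2<1)$. The cell containing $y$ has
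mass of order $\eta e^{-y/2}y^{-1/2}$ if $y\ge\eta$, and of order $\sqrt\eta$
otherwise. In both cases
\[
\bigl|-\log p_{\rS}(\lfloor y/\eta\rfloor)-\log(1/\eta)-y/2\bigr|
\le C+\tfrac12|\log y| .
\]
This gives the estimate of $h_{\rS}$ and the upper moment bounds. It also
shows that, for a large constant $y_0$, the information on $\{y\ge y_0\}$
exceeds that on $\{1\le y\le2\}$ by at least one. This bounds the variance
from below.
\end{proof}

\subsection{Proofs for Anchor Distances}

\subsubsection{Growth of neighborhoods}

\begin{lemma}\label{lem:growth}
Let $\epsilon_n=\log^{-11}n$. Whp, every set $S=B(u,i)\cup B(v,j)$ with
$0\le i,j\le\ell$ and $|S|\ge n^{\beta/2}$ satisfies
\[
\bigl|\PP_x(x\notin B(S,t))-\exp(-|S|q^t/n)\bigr|\le2\epsilon_n
\qquad\text{for all integers }t\ge0 .
\]
\end{lemma}

\begin{proof}
Fix $u,v,i,j$ and reveal $S$ by breadth-first search from $u$ and $v$. This
exposes $O(n^\beta)$ edges, each of which hits an already discovered vertex
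with conditional probability $O(n^{\beta-1})$. Except with probability
$O(n^{-5})$ there are at most ten hits, so $|S|+O(1)$ edges have been exposed.
Condition on such an outcome with $|S|\ge n^{\beta/2}$.

At stage $t$, let $U_t=n-|B(S,t)|$, and let $A_t$ count the unmatched
half-edges in $B(S,t)$, which we call active. Put
\[
M_t=rU_t+A_t,\qquad x_t=rU_t/M_t,\qquad y_t=-\log x_t .
\]
The stage matches all active half-edges. Then $M_{t+1}$ counts the outside
half-edges not matched to an active one, and $U_{t+1}$ counts the outside
vertices all of whose half-edges have this property. Conditionally on the
past, their means are $M_tx_t^2+O(1)$ and $U_tx_t^r+O(1)$.

Switching two pairs changes either count by $O(1)$, and the stage has at most
$A_t$ exposures. By Azuma's inequality, except with probability
$2e^{-c\log^2n}$,
\begin{equation}\label{eq:stage}
M_{t+1}=M_tx_t^2+O(\sqrt{A_t}\log n),\qquad
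U_{t+1}=U_tx_t^r+O(\sqrt{A_t}\log n).
\end{equation}
These failure probabilities allow a union bound over $u,v,i,j$ and all stages.

Initially $A_0=(r-2)|S|+O(1)$, so
$y_0=(1+O(n^{-\beta/2}))(r-2)|S|/(rn)$. Suppose that $U_t\ge\epsilon_nn$ and
$y_t\ge y_0$. Then $x_t\ge\epsilon_n$ and $A_t\le rny_t$. Taking logarithms in
\eqref{eq:stage} therefore produces errors of at most
\[
\sqrt{A_t}\,(\log n)^C/n\le Cy_t(\log n)^C/\sqrt{ny_0}\le y_tn^{-\beta/5}.
\]
Thus $\log(U_t/U_{t+1})$ and $\log(M_t/M_{t+1})$ equal $ry_t$ and $2y_t$ up to
factors $1+O(n^{-\beta/5})$. It follows that
\[
y_{t+1}=y_t+\log(U_t/U_{t+1})-\log(M_t/M_{t+1})=(1+O(n^{-\beta/5}))\,qy_t .
\]
By induction $y_t$ grows geometrically, so the first time $t^*$ with
$U_{t^*}<\epsilon_nn$ is $O(\log n)$. Using $q-1=r-2$, we obtain for
$t\le t^*$
\[
\log\frac n{U_t}
=(1+O(n^{-\beta/6}))\frac{|S|}n\Bigl(1+(r-2)\sum_{t'<t}q^{t'}\Bigr)
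=(1+O(n^{-\beta/6}))\frac{|S|q^t}n .
\]
This proves the claim up to time $t^*$. Afterwards both quantities being
compared lie in $[0,2\epsilon_n]$, by monotonicity.
\end{proof}

\subsubsection{The two-source law}

\begin{proof}[Proof of Theorem~\ref{thm:distance}]
(a) By Lemma~\ref{lem:letters}, the letters of $\cL$ are within
$O(\log\log n)$ of $\log_qn$. For integers $i\ge j$ in this range, apply
Lemma~\ref{lem:growth} with $S=B(u,\ell)\cup B(v,\ell-i+j)$ and $t=i-\ell$.
Then $B(S,t)=B(u,i)\cup B(v,j)$. The two balls forming $S$ are disjoint trees,
so $|S|=\frac r{r-2}(q^\ell+q^{\ell-i+j})+O(1)$. Hence
\[
\PP_x\bigl(d(u,x)>i,\ d(v,x)>j\bigr)=\bar F(i)\bar F(j)+O(\epsilon_n).
\]
The case $i<j$ is symmetric. Take differences in $i$ and $j$, and use
$p_{\rD}(i)p_{\rD}(j)\ge\log^{-8}n$. The one-source statement follows in the
same way from $S=B(u,\ell)$.

(b) Whp every ball of radius $4\ell$ induces at most one cycle, since two hits
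during its exploration have probability $O(n^{16\beta-2})$. We claim that
every ball of radius $\ell$ then has at least $q^{\ell-1}$ vertices and that,
after possibly exchanging $u$ and $v$,
\begin{equation}\label{eq:branch}
|B(v,\ell)\setminus B(u,\ell)|\ge q^{\ell-1}.
\end{equation}

Suppose that $d(u,v)\le2\ell$, and work in the graph induced on $B(u,4\ell)$,
which contains both balls. If $v$ is not on a cycle, all its $r\ge3$ edges are
bridges, and one of them leads neither to $u$ nor to the cycle. If $u$ is not
on a cycle, exchange the roles. If both are on the cycle, take an edge at $v$
off the cycle. The branch behind the chosen edge contains $q^{\ell-1}$
vertices at distance $\ell$ from $v$ and more than $\ell$ from $u$. This gives
\eqref{eq:branch}. Every vertex has a cycle-free branch, which gives the size
bound, and hence \eqref{eq:branch} when $d(u,v)>2\ell$.

By \eqref{eq:branch}, the set $S=B(u,\ell)\cup B(v,\ell)$ has at least
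$(1+\frac1{3q})|B(u,\ell)|$ vertices. Choose $t$ so that
$y=|B(u,\ell)|q^t/n$ lies in $[1,q)$. Every vertex of
$B(S,t)\setminus B(u,\ell+t)$ is closer to $v$ than to $u$. By
Lemma~\ref{lem:growth}, the fraction of such vertices is at least
$e^{-y}-e^{-(1+1/(3q))y}-4\epsilon_n$. This is bounded below by a positive
constant depending only on $r$.
\end{proof}

\subsubsection{Metric dimension}

\begin{proof}[Proof of Corollary~\ref{cor:md}]
By Theorem~\ref{thm:distance}(b), $\lceil3(\log n)/c_1\rceil$ independent
uniform anchors leave some pair unseparated with probability at most $1/n$.
This is the upper bound.

For the lower bound, every vertex $u$ satisfies $\PP_x(d(u,x)\le t)\le3q^t/n$.
Lemma~\ref{lem:growth} and $|B(u,\ell)|\ge q^{\ell-1}$ give
$\PP_x(d(u,x)>t)\le\exp(-q^{t-1}/n)+2\epsilon_n$ for $t\ge\ell$. The diameter
is $O(\log n)$ whp \cite{bv}. Summing the tails gives
$\EE_x|d(u,x)-\log_qn|\le C$, so the integer variable $d(u,x)$ has entropy at
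most $C$. If the distances to $k$ anchors determine $x$, subadditivity of
entropy yields $\log n\le Ck$.
\end{proof}

\subsection{Proofs for Actual Laplacian Coordinates}

\subsubsection{Spectral inputs}

Put $z_0=2+\ii n^{-2/3}$, $\cG=(H-z_0)^{-1}$ and $g_0=-q/(q-1)$. There is
$b=b(r)\in(0,1/4]$ such that, for every fixed $a>0$, whp $G$ has the following
properties.
\begin{enumerate}[label=(T\arabic*)]
\item For $2\le i\le n$, $|\lambda_i-\lambda_i^{\rm cl}|\le n^{-2/3+a}$, where
the Kesten--McKay quantiles $\lambda_i^{\rm cl}$ satisfy
$2-\lambda_i^{\rm cl}\asymp(i/n)^{2/3}$.
\item Every unit eigenvector has sup norm at most $n^{-1/2+a}$.
\item If $d(x,y)>R$, then $|\cG_{xy}|\le n^{-b}$. If $x$ is clean and $y$ is
adjacent to $x$, then $\cG_{xx}$ and $\cG_{yy}$ are within $n^{-b}$ of $g_0$,
and $\cG_{xy}$ is within $n^{-b}$ of $g_0/\sqrt q$.
\item At most $\sqrt n$ vertices are not clean.
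\end{enumerate}

Property (T1) follows from \cite[Theorem~1.1]{hmy2}, also proved in
\cite{hmy}. Property (T2) is the delocalization theorem of \cite{hy}.

Property (T3) is a special case of the local law \cite[Theorem~4.2]{hy},
restated as \cite[Theorem~2.4]{hmy}. For a small fixed $\mathfrak r>0$, that
law compares $\cG_{xy}$ with the Green's function of the tree extension of
$B(\{x,y\},\mathfrak r\log_qn)$. Its error at $z_0$ is
$O(n^{-\mathfrak r/3})$. The comparison value is zero when $x$ and $y$ lie in
different components of this neighborhood. When the neighborhood is a tree,
the value is $m_r(z_0)(-m_{\rm sc}(z_0)/\sqrt q)^{d(x,y)}$. Here the
Kesten--McKay and semicircle Stieltjes transforms satisfy
$m_r(z_0)=g_0+O(n^{-1/3})$ and $m_{\rm sc}(z_0)=-1+O(n^{-1/3})$.

Property (T4) follows from Markov's inequality, since the expected number of
vertices that are not clean is $O(q^{2R})=O(n^{2/5})$.

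From now on $\beta\le\min(1/100,b/20)$ and $a=\beta/100$. A simple graph with
(T1)--(T4) is called \emph{typical}.

\subsubsection{A multiplicative normal approximation}

The next lemma is an application of exponential tilting and Fourier inversion.

\begin{lemma}\label{lem:llt}
Let $\epsilon=n^{-\beta/3}$ and $N\le2\log^2n$. Let $Y=\sum_\alpha\xi_\alpha$
be a finite sum of independent centered vectors in $\RR^N$ of Euclidean norm
at most $\epsilon$. Suppose that $\|\operatorname{Cov}Y-\Sigma\|\le\epsilon$,
where $I/20\preceq\Sigma\preceq2I$. Then, uniformly over Borel sets
$\Omega\subseteq[-2\Lambda,2\Lambda]^N$,
\[
\PP(Y\in\Omega)\le(1+o(1))\,\mathcal N(0,\Sigma)\bigl(\Omega^{\delta/2}\bigr).
\]
\end{lemma}

\begin{proof}
Let $Y'=Y+\sqrt\epsilon\,g$, with $g$ an independent standard normal vector.
Since $\sqrt\epsilon\|g\|_\infty<\delta/2$ whp, we have
$\PP(Y\in\Omega)\le(1+o(1))\PP(Y'\in\Omega^{\delta/2})$. It thus suffices to
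bound the density $f(x)$ of $Y'$ for $|x|\le\log^4n$. With
$\theta=\Sigma^{-1}x$, Fourier inversion gives
\begin{equation}\label{eq:fourier}
e^{\theta\cdot x}f(x)\le(2\pi)^{-N}\int_{\RR^N}
\bigl|\EE e^{(\theta+\ii t)\cdot Y}\bigr|\,
e^{\epsilon(|\theta|^2-|t|^2)/2}\,dt .
\end{equation}

If $|t|\le\epsilon^{-2/3}$, then
$|(\theta+\ii t)\cdot\xi_\alpha|\le2\epsilon^{1/3}$. Expanding each factor to
second order yields
\[
\log\bigl|\EE e^{(\theta+\ii t)\cdot Y}\bigr|
=\tfrac12\theta^{\top}\Sigma\theta-\tfrac12t^{\top}\Sigma t
+O\bigl(\epsilon^{1/3}(|\theta|^2+|t|^2)\bigr).
\]
As $\epsilon^{1/3}(N+|\theta|^2)\to0$, this range contributes at most
$(1+o(1))e^{\theta^{\top}\Sigma\theta/2}(2\pi)^{N/2}(\det\Sigma)^{-1/2}$ to
the integral.

For larger $t$, use
$|\EE e^{(\theta+\ii t)\cdot Y}|\le\EE e^{\theta\cdot Y}
\le2e^{\theta^{\top}\Sigma\theta/2}$ and
\[
\int_{|t|>\epsilon^{-2/3}}e^{-\epsilon|t|^2/2}\,dt
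\le e^{-\epsilon^{-1/3}/4}(4\pi/\epsilon)^{N/2}=o(1).
\]
This range is negligible because $(2\pi)^{N/2}(\det\Sigma)^{-1/2}\ge1$. Now
\eqref{eq:fourier} shows that $f(x)$ is at most $1+o(1)$ times the
$\mathcal N(0,\Sigma)$ density at $x$.
\end{proof}

\subsubsection{The two-point Gaussian bound}

\begin{proof}[Proof of Theorem~\ref{thm:spectral}]
Fix $\Omega$ and a type $t$, and put
\[
K=\lfloor n^{2a}\rfloor,\qquad s=\lfloor n^{3a}\rfloor,\qquad
\mu=\gamma_t(\Omega^\delta)+n^{-3}.
\]
We count $s$-tuples of pairs. The eigenvectors will be approximated inside a
space of dimension $K$. A net of frames in that space has size
$e^{O(Km\log n)}=e^{o(s)}$, so it costs only a factor $1+o(1)$ per pair.

\smallskip\noindent\emph{Step 1: Removing a forest.}
The \emph{block} of a pair $(u,v)$ is the subgraph induced on $B(u,4\ell)$ if
$t<\infty$, and on $B(u,\ell)\cup B(v,\ell)$ if $t=\infty$. It consists of one
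or two complete trees, whose leaves are at distance at least $\ell$ from $u$
and $v$. An $s$-tuple of pairs of type $t$ is \emph{separated} if its blocks
are at mutual distance at least two.

In the configuration model, let $N_\Omega$ count the separated tuples all of
whose pairs satisfy $(\Psi(u),\Psi(v))\in\Omega$. Set $N_\Omega=0$ if the
graph is not typical. We will prove
\begin{equation}\label{eq:moment}
\EE N_\Omega\le\bigl((1+o(1))\nu_t\mu\bigr)^s .
\end{equation}

A \emph{template} consists of marked pairs $(u_i,v_i)_{i\le s}$ and a partial
matching that forms a forest $T$ of the above shape around them. It
\emph{occurs} if $T$ is an induced subgraph of the configuration. At most
$\nu_t^s$ templates occur in any configuration. Condition on the occurrence of
one template. Let $\mathcal E$ be the event that the graph is typical and
$(\Psi(u_i),\Psi(v_i))\in\Omega$ for all $i$. For \eqref{eq:moment} it
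suffices to show that $\mathcal E$ has conditional probability at most
$((1+o(1))\mu)^s$.

Each tree of $T$ has $rq^\ell$ or $rq^{4\ell}$ free half-edges, an even
number. Pair them within each tree in a fixed way, $h\leftrightarrow\bar h$,
and list the pairs as $(h_\alpha,\bar h_\alpha)_{\alpha\le M}$. Both $|T|$ and
$2M$ are at most $n^{5\beta}$. Let $y_h\in T$ be the vertex carrying $h$, and
let $x_h\notin T$ be the vertex carrying the half-edge matched to $h$.

Delete $T$, and for each $\alpha$ match the two half-edges that were matched
to $h_\alpha$ and $\bar h_\alpha$. This produces a perfect matching $\pi$ of
the half-edges outside $T$. It also produces a list $(e_\alpha)$ of distinct
edges of $\pi$, with $e_\alpha$ oriented from $x_{h_\alpha}$ to
$x_{\bar h_\alpha}$. The map from configurations to such data is a bijection.
So, given $\pi$, the list is uniform among lists of distinct edges with
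orientations.

Independent uniform edges are distinct with probability $1-O(M^2/n)$. At the
cost of a factor two, we may therefore bound any event about the list under
the law $\PP'$ in which the $e_\alpha$ are independent uniform oriented edges
of $\pi$.

Fix a $\pi$ for which $\mathcal E$ is possible, and fix one typical graph
$G^\circ$ with this template and this $\pi$. A superscript $\circ$ marks
objects of this reference graph, which is not random from now on. In Steps 2
and 3, $G$ is any typical graph with the same template and the same $\pi$. We
write $f=\sqrt n\,\phi_{j+1}$ and $\lambda=\lambda_{j+1}$ for one of its
eigenpairs, with $j\le m$. By (T1) and (T2),
\[
\|f\|_\infty\le n^a,\qquad |\lambda-2|\le2n^{-2/3+a}.
\]

\smallskip\noindent\emph{Step 2: A Poisson formula.}
For a function $\psi$ on $V$, define
\[
J\psi(x,y)=\frac{\sqrt r}{q-1}\bigl(\sqrt q\,\psi(x)-\psi(y)\bigr).
\]
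For a marked vertex $u$, let $w_u(h)=(rq^{d(u,y_h)})^{-1/2}$ if $h$ belongs to
the tree of $u$, and let $w_u(h)=0$ otherwise. Distances in this step are
measured in $T$. The number $w_u(h)^2$ is the probability that a
nonbacktracking walk from $u$ leaves the tree through $h$. For each marked
pair $(u,v)$,
\begin{equation}\label{eq:weights}
\sum_hw_u(h)^2=\sum_hw_v(h)^2=1,\qquad \sum_hw_u(h)w_v(h)=\rho_t,\qquad
w_u,w_v\le Cn^{-\beta/2}.
\end{equation}
To verify the middle identity for finite $t$, group the half-edges by the
vertex at which they branch off the path from $u$ to $v$. Each endpoint
contributes $q^{1-t/2}/r$, and each of the $t-1$ interior vertices contributes
$(q-1)q^{-t/2}/r$.

Now sum $q\,((H-2)f)(y)\,q^{-d(u,y)/2}$ over the vertices $y$ in the tree of
$u$. The coefficient of $f(u)$ is $-(q-1)$. For $y\ne u$ in the tree, the
coefficient of $f(y)$ is $-q^{-d(u,y)/2}$ times the number of free half-edges
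at $y$. The sum therefore equals
\[
\sum_hq^{-d(u,y_h)/2}\bigl(\sqrt qf(x_h)-f(y_h)\bigr)-(q-1)f(u),
\]
where $h$ runs over the free half-edges of that tree. By the eigenvalue
equation the sum is also $O(|T|n^a|\lambda-2|)$. Hence
\begin{equation}\label{eq:poisson}
f(u)=\sum_hw_u(h)\,Jf(x_h,y_h)+O(n^{-1/2}).
\end{equation}

\smallskip\noindent\emph{Step 3: Comparison with the reference graph.}
Let $\mathcal I=\{2,\dots,K+1\}$ and
$\mathbb W=\operatorname{span}\{\phi_i^\circ:i\in\mathcal I\}$. Let $\tilde f$
equal $f$ off $T$ and zero on $T$, and let $\psi$ be its orthogonal projection
onto $\mathbb W$.

The residual $\sigma=(H^\circ-\lambda)\tilde f$ vanishes outside
$T\cup\{x_h\}\cup\{x_h^\circ\}$, because every other vertex has the same
neighbors in both graphs and none of them is in $T$. Thus
$\|\sigma\|_1\le Cn^{5\beta+a}\le n^{6\beta}$.

For $i>K+1$ we have $(i/n)^{2/3}\ge n^{-2/3+4a/3}$. By (T1), both
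$|\lambda_i^\circ-\lambda|$ and $|\lambda_i^\circ-z_0|$ are then at least
$c(i/n)^{2/3}$. For $i=1$ both are at least $c$. Consequently
\begin{equation}\label{eq:reduced}
\tilde f-\psi=\cG^\perp\sigma,\qquad
\cG^\perp=\sum_{i\notin\mathcal I}
\frac{\phi_i^\circ(\phi_i^\circ)^{\top}}{\lambda_i^\circ-\lambda}.
\end{equation}
Since $\sum_i(n/i)^{4/3}\le Cn^{4/3}$, property (T2) gives
\begin{align}
\|\tilde f-\psi\|_2^2&\le Cn^{4/3}\,n^{-1+2a}\|\sigma\|_1^2\le n^{1/2},
\label{eq:l2}\\
\max_{x,y}|\cG^\perp_{xy}-\cG^\circ_{xy}|
&\le n^{-1+2a}\bigl(Kn^{2/3}+C|\lambda-z_0|n^{4/3}\bigr)\le n^{-1/4}.
\label{eq:entries}
\end{align}

Also $\|f-\tilde f\|_2^2\le|T|n^{2a}\le n^{1/2}$. By \eqref{eq:l2}, the
projections of the $m$ eigenvectors therefore form an element of
\[
\mathcal F=\bigl\{(\psi_1,\dots,\psi_m)\in\mathbb W^m:\
|n^{-1}\langle\psi_i,\psi_j\rangle-\mathbf 1_{i=j}|\le n^{-1/5}
\text{ for all }i,j\bigr\}.
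\]
This set of frames depends only on $G^\circ$. By (T2) and Cauchy--Schwarz, its
members satisfy $\|\psi_j\|_\infty\le2n^{2a}$.

Call $\alpha$ \emph{isolated} if, in $G^\circ$, the vertex $x_{h_\alpha}$ is
clean and at distance more than $R+2$ from $T$ and from every
$x_{h_{\alpha'}}$ with $\alpha'\ne\alpha$. In that case $e_\alpha$ is an edge
of $G^\circ$. Apart from its two endpoints, each point in the support of
$\sigma$ is within $G^\circ$-distance one of $T$ or of some $x_{h_{\alpha'}}$
with $\alpha'\ne\alpha$. All such points are thus at distance more than $R$
from both endpoints.

Let $\alpha$ be isolated and $h\in\{h_\alpha,\bar h_\alpha\}$, and write
$x=x_h$, $\bar x=x_{\bar h}$. The neighbor $\bar x$ of $x$ in $G^\circ$ is
replaced by $y_h$ in $G$, and the other neighbors agree. So
$\sigma(x)=(f(\bar x)-f(y_h))/\sqrt q$. By \eqref{eq:reduced},
\eqref{eq:entries} and (T3),
\[
(f-\psi)(x)=g_0\bigl(\sigma(x)+\sigma(\bar x)/\sqrt q\bigr)+O(n^{6\beta-b}),
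\]
and the same holds with $x$ and $\bar x$ exchanged. The term $\sigma(\bar x)$
cancels in the following combination:
\[
\sqrt q\,(f-\psi)(x)-(f-\psi)(\bar x)
=-\sqrt q\,\sigma(x)+O(n^{6\beta-b})
=f(y_h)-f(\bar x)+O(n^{6\beta-b}).
\]
Rearranging gives the key identity
\begin{equation}\label{eq:cavity}
Jf(x_h,y_h)=J\psi(x_h,x_{\bar h})+O(n^{6\beta-b}).
\end{equation}

\smallskip\noindent\emph{Step 4: Few indices fail to be isolated.}
Call $\alpha$ \emph{bad} if, in $G^\circ$, the vertex $x_{h_\alpha}$ is not
clean or lies within distance $2R+4$ of
$T\cup\{x_{h_{\alpha'}}:\alpha'<\alpha\}$. Under $\PP'$ the vertices
$x_{h_\alpha}$ are independent and uniform off $T$. By (T4), each index is bad
with conditional probability at most
$C(\sqrt n+n^{5\beta}q^{2R})/n\le n^{-2/5}$. The probability of at least $10s$
bad indices is then at most $(Mn^{-2/5})^{10s}\le n^{-3s}$.

If an index is neither bad nor isolated, its vertex is within distance $R+2$
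of the vertex of a later index, which must be bad. A bad index accounts for at
most one such index, because the vertices of two indices that are not bad are
more than $2R+4$ apart. Hence
\begin{equation}\label{eq:isolated}
\PP'(\text{more than $20s$ indices are not isolated})\le n^{-3s}.
\end{equation}

For a frame $\psi\in\mathcal F$, viewed as a map $V\to\RR^m$, and for
$i\le s$, define
\[
Y_i(\psi)=\sum_h\bigl(w_{u_i}(h)J\psi(x_h,x_{\bar h}),\
w_{v_i}(h)J\psi(x_h,x_{\bar h})\bigr)\in\RR^{2m}.
\]
Let $\mathcal F_0$ be a maximal $n^{-1}$-separated subset of $\mathcal F$ in
the Euclidean norm. A volume bound gives
$|\mathcal F_0|\le n^{2Km}=e^{o(s)}$.

Suppose that $\mathcal E$ holds and at most $20s$ indices are not isolated.
Insert \eqref{eq:cavity} into \eqref{eq:poisson}. The isolated indices cause a
total error $O(n^{11\beta-b})$. By \eqref{eq:weights} and the sup norm bounds,
the others cause an error $O(sn^{2a-\beta/2})$. Moving the frame to a nearest
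point of $\mathcal F_0$ costs $O(M/n)$. All three are $O(n^{-\beta/3})$, so
\begin{equation}\label{eq:netevent}
\text{some }\psi\in\mathcal F_0\text{ has }
Y_i(\psi)\in\Omega^{\delta/4}\text{ for all }i\le s .
\end{equation}

\smallskip\noindent\emph{Step 5: A fixed frame.}
Fix $\psi\in\mathcal F_0$, and let $(x,y)$ be a uniform oriented edge of
$G^\circ$. The space $\mathbb W$ is orthogonal to the constants, and its
eigenvalues are $2+O(n^{-1/2})$. Therefore $\EE\psi(x)=0$ and, up to entrywise
errors $O(n^{-1/5})$,
\[
\EE\,\psi(x)\psi(x)^{\top}=I_m,\qquad
\EE\,\psi(x)\psi(y)^{\top}=(2\sqrt q/r)I_m .
\]
Since $r=q+1$, we have
\[
\frac r{(q-1)^2}\Bigl(q+1-\frac{4q}r\Bigr)=1,\qquad
(q+1)\frac{2\sqrt q}r-2\sqrt q=0 .
\]
Thus $(J\psi(x,y),J\psi(y,x))$ is centered and has covariance
$I_{2m}+O(n^{-1/5})$ entrywise.

The edge sets of $\pi$ and $G^\circ$ differ in $O(n^{5\beta})$ edges. Sampling
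from $\pi$ instead changes these first and second moments by
$O(n^{5\beta+4a-1})$. By \eqref{eq:weights}, under $\PP'$ the vector
$Y_i(\psi)$ has mean $O(n^{-1/2})$, and its covariance is within
$O(mn^{-1/5})$ of that of $\gamma_t$ in operator norm. It is a sum over
$\alpha$ of independent vectors of norm
$O(\sqrt m\,n^{2a-\beta/2})=o(n^{-\beta/3})$. The covariance of $\gamma_t$ has
eigenvalues $1\pm\rho_t\in[1/20,2]$. After centering, Lemma~\ref{lem:llt}
gives
\[
\PP'\bigl(Y_i(\psi)\in\Omega^{\delta/4}\bigr)
\le(1+o(1))\gamma_t(\Omega^\delta).
\]

Different blocks use disjoint sets of indices $\alpha$, so
$Y_1(\psi),\dots,Y_s(\psi)$ are independent under $\PP'$. Together with
\eqref{eq:isolated} and \eqref{eq:netevent}, this yields
\[
\PP(\mathcal E\mid\text{template},\pi)
\le2|\mathcal F_0|\bigl((1+o(1))\gamma_t(\Omega^\delta)\bigr)^s+2n^{-3s}
\le\bigl((1+o(1))\mu\bigr)^s .
\]
All estimates are uniform in the template, $\pi$, $t$ and $\Omega$. This
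proves \eqref{eq:moment}.

\smallskip\noindent\emph{Step 6: From tuples to pairs.}
By Markov's inequality, $N_\Omega$ exceeds the right side of \eqref{eq:moment}
by a factor $e^{\sqrt s}$ with probability at most $e^{-\sqrt s}$. This allows
a union bound over all types and all sets in the family. Since
$e^{\sqrt s}=(1+o(1))^s$, whp $G$ is typical and
$N_\Omega\le((1+o(1))\nu_t\mu)^s$ for all of them.

Let $\cP$ satisfy (i) and (ii). If two blocks are at distance at most one,
their pairs are within distance $8\ell+1$. By (ii), one pair is in conflict
with at most $Cn^{8\beta-1/10}|\cP|=o(|\cP|/s)$ pairs of $\cP$. Choosing pairs
one at a time gives $N_\Omega\ge((1-o(1))|\cP|)^s$. Taking $s$-th roots proves
\eqref{eq:spectral}.
\end{proof}

\subsubsection{Quantized energies}

Let $c_*=\beta/20$, $n^{-c_*}\le\eta\le1$ and $m\le\log^2n$. Put
\[
\cZ=\{z\in\mathbb Z_{\ge0}^m:(z_j+1)\eta\le\Lambda^2\text{ for all }j\}.
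\]
Each $\Psi_j^2$ has average one over $V$. By Markov's inequality, the fraction
of vertices with $Z(v)\notin\cZ$ is at most $m/(\Lambda^2-1)=o(1)$. In the
same way $p(\cZ)=1-o(1)$. A \emph{level set} is a set $\{z\in\cZ:p(z)\ge x\}$
or its complement in $\cZ$.

\begin{lemma}\label{lem:cells}
There is an absolute constant $c_2>0$ such that whp, uniformly over level sets
$\cS$:
\begin{enumerate}[label=(\alph*)]
\item the number of clean $v$ with $Z(v)\in\cS$ is $np(\cS)+o(n)$;
\item at most $2n^2\sum_{z\in\cS}p(z)^2+\sqrt n$ far pairs have
$Z(u)=Z(v)\in\cS$;
\item at most $2n^{1+4\beta}e^{-c_2mh_{\rS}}+o(n)$ near pairs have
$Z(u)=Z(v)\in\cZ$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $m=0$ the claims follow from (T4), so let $m\ge1$. For $z\in\cZ$, let
$Q_z\subseteq[-\Lambda,\Lambda]^m$ be the set of vectors whose quantized
energies equal $z$. Each factor of $Q_z$ consists of at most two intervals of
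length at least $\eta/(2\Lambda)$. The normal density varies by a bounded
factor on the $\delta$-neighborhood of each interval. So the standard Gaussian
mass of $Q_z^\delta$ is at most
\begin{equation}\label{eq:cell}
(1+C\delta\Lambda/\eta)^mp(z)=(1+o(1))p(z).
\end{equation}
There are at most $2|\cZ|+2\le\exp(\log^3n)$ level sets. We may therefore
apply Theorem~\ref{thm:spectral} to all the sets
\[
\Omega_1(\cS)=\bigcup_{z,z'\in\cS}Q_z\times Q_{z'},\qquad
\Omega_2(\cS)=\bigcup_{z\in\cS}Q_z\times Q_z .
\]

(a) Suppose that $N\ge\sqrt n$ clean vertices have their spectral word in
$\cS$. They form $(1-o(1))N^2$ far pairs, and each vertex lies in at most $2N$
of them. The theorem for $\Omega_1(\cS)$ and \eqref{eq:cell} give
$N\le np(\cS)+o(n)$. This bound is trivial if $N<\sqrt n$. All but $o(n)$
vertices are clean with word in $\cZ$, so the same bound for $\cZ\setminus\cS$
supplies the lower bound.

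(b) Let $\cP$ be the set of these pairs, and assume $|\cP|\ge\sqrt n$. If $N$
clean vertices share one word of $\cS$, then $|\cP|\ge N(N-n^{4\beta})$, so
$N\le2\sqrt{|\cP|}$. Condition (ii) of the theorem follows. Apply the theorem
to $\Omega_2(\cS)$ and use \eqref{eq:cell}.

(c) Every $(x,y)\in\Omega_2(\cZ)^\delta$ satisfies $|x_j^2-y_j^2|\le2\eta$ for
all $j$. Under $\gamma_t$, the variable $x_j^2-y_j^2=(x_j-y_j)(x_j+y_j)$ has
the law of $2\sqrt{1-\rho_t^2}\,gg'$, with $g,g'$ independent standard
normals. Also $\sqrt{1-\rho_t^2}\ge(r-2)/r\ge1/3$. By
Lemma~\ref{lem:letters},
\[
\PP(|gg'|\le3\eta)\le\min\{\PP(|gg'|\le3),\,C\sqrt\eta\}\le e^{-c_2h_{\rS}} .
\]
Hence $\gamma_t(\Omega_2(\cZ)^\delta)\le e^{-c_2mh_{\rS}}$. A vertex lies in
at most $2n^{4\beta}$ near pairs, so the theorem applies to each type that has
at least $\sqrt n$ colliding pairs. Sum over the $3\ell$ finite types, using
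$\sum_{t\le3\ell}\nu_t\le n^{1+4\beta}$.
\end{proof}

\subsection{Proofs for the Two-Sided Criterion}

\subsubsection{Matching bounds}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $c_3=c_3(r)>0$ with $c_3\le c_2$ and $c_3h_{\rD}\le c_1$ for all $n$.
None of these constants depends on $\beta$, so we may now set
\[
\beta=\min\{1/100,\ b/20,\ c_3/20\},\qquad c_*=\beta/20 .
\]

It suffices to treat $k,m\le\log^2n$. Indeed, $\iota_n\ge c(k+m)$ always, by
Lemma~\ref{lem:letters}. If $k$ or $m$ exceeds $\log^2n$, the lower bound in
\eqref{eq:main} is trivial. Truncating both to at most
$\lfloor\log^2n\rfloor$ can only increase the error. The truncated code has
$\iota_n>2\log n$, so the theorem with $\omega_n=\log n$ shows that its error
tends to zero.

Since $k^2/n\to0$, we may take the anchors to be independent. Fix a graph
satisfying (T4), Theorem~\ref{thm:distance} and Lemma~\ref{lem:cells}, so that
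only the anchors are random. Lemma~\ref{lem:letters} gives
\[
1-p_{\rD}(\cL)\le(\log n)^{-3}\sum_tp_{\rD}(t)^{1/4}=O(\log^{-3}n),
\]
so $p(\cL^k)=1-o(1)$. By Theorem~\ref{thm:distance}(a), uniformly over
$w,w'\in\cL^k$,
\begin{equation}\label{eq:words}
\PP(D(v)=w)=(1+o(1))p(w),\qquad
\PP(D(u)=w,\ D(v)=w')=(1+o(1))p(w)p(w'),
\end{equation}
for clean $v$ and far pairs $(u,v)$ respectively.

\smallskip\noindent\emph{The law of the information.}
For a threshold $x$, let $\cC$ be the set of $(w,z)\in\cL^k\times\cZ$ with
$p(w,z)\ge x$, or the set of those with $p(w,z)<x$. Each section
$\cC_w=\{z:(w,z)\in\cC\}$ is a level set. Let $V(\cC)$ be the set of clean
vertices with code in $\cC$. By \eqref{eq:words} and
Lemma~\ref{lem:cells}(a),
\[
\EE|V(\cC)|=(1+o(1))\sum_{w\in\cL^k}p(w)\bigl(np(\cC_w)+o(n)\bigr)
=np(\cC)+o(n).
\]
By \eqref{eq:words}, the two membership indicators of a far pair have
covariance $o(1)$, uniformly. There are only $o(n^2)$ other pairs. Chebyshev's
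inequality gives
\begin{equation}\label{eq:lln}
|V(\cC)|/n=p(\cC)+o_{\PP}(1).
\end{equation}

\smallskip\noindent\emph{Converse.}
Let $\cC$ consist of the words of mass at least $e^{\omega_n}/n$. Then
$|\cC|\le ne^{-\omega_n}$ and $p(\cC)=\PP(\iota_n\le\log n-\omega_n)+o(1)$.
Moreover $|F(V)|\le|\cC|+n-|V(\cC)|$. The lower bound in \eqref{eq:main}
follows from \eqref{eq:image} and \eqref{eq:lln}.

\smallskip\noindent\emph{Achievability.}
If $\cH_n<\frac23\log n$, then $\operatorname{Var}\iota_n=O(\log n)$ and
$\PP(\iota_n\le\log n)\to1$, so there is nothing to prove. Passing to
subsequences, we may assume that $kh_{\rD}\ge\frac13\log n$ or
$mh_{\rS}\ge\frac13\log n$.

Let $\cC$ consist of the words of mass less than $e^{-\omega_n}/n$. Let $X$
count the pairs of distinct vertices in $V(\cC)$ with equal codes. Then
$|F(V)|\ge|V(\cC)|-X$. By \eqref{eq:words} and Lemma~\ref{lem:cells}(b), far
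pairs contribute to $\EE X$ at most
\[
\sum_{w\in\cL^k}2p(w)^2\Bigl(2n^2\sum_{z\in\cC_w}p(z)^2+\sqrt n\Bigr)
\le4ne^{-\omega_n}+2\sqrt n=o(n).
\]
Near pairs contribute at most $2n^{1+4\beta-c_3/3}+o(n)=o(n)$. This follows
from Theorem~\ref{thm:distance}(b) if $kh_{\rD}\ge\frac13\log n$, and from
Lemma~\ref{lem:cells}(c) otherwise. So $X=o_{\PP}(n)$. Since
$p(\cC)=\PP(\iota_n>\log n+\omega_n)+o(1)$, the upper bound in
\eqref{eq:main} follows from \eqref{eq:image} and \eqref{eq:lln}.
\end{proof}

\subsubsection{Threshold and window}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
By Lemma~\ref{lem:letters}, $\operatorname{Var}\iota_n\asymp k+m\le C\cH_n$.
Chebyshev's inequality and Theorem~\ref{thm:main} with $\omega_n=\log\log n$
give (i).

The third absolute central moments of the letter informations sum to $O(k+m)$.
So if $k+m\to\infty$, the Berry--Esseen theorem shows that the distribution
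function of the standardized $\iota_n$ converges uniformly to $\Phi$. Taking
$\omega_n=(k+m)^{1/4}$ gives (ii).

Adding coordinates cannot increase the error, so (iii) follows from (i) with
$m=0$.

For (iv), put $\eta'=\eta\lceil n^{-c_*}/\eta\rceil\in[n^{-c_*},2n^{-c_*}]$.
The code at step $\eta$ determines the code at step $\eta'$. The latter has
$\cH_n\ge2\log n-O(1)$, so (i) applies.
\end{proof}

\subsubsection{Collision information}

\begin{proof}[Proof of Proposition~\ref{prop:collision}]
The error tends to zero by Corollary~\ref{cor:main}. Let
$\cW=\{w\in\cL^k:p(w)\ge n^{-1+2\varepsilon}\}$, so that
$|\cW|\le n^{1-2\varepsilon}$.

Consider the tilted letter law $p_\theta\propto p_{\rD}^{1+\theta}$ for small
$\theta>0$. By Lemma~\ref{lem:letters} and Taylor expansion in $\theta$, under
$p_\theta$ the variable $-\log p_{\rD}$ has mean at most $h_{\rD}-c\theta$ and
bounded variance. The relative entropy of $p_\theta$ with respect to $p_{\rD}$
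is at most $C\theta^2$, and $p_\theta\le Cp_{\rD}$. Take
$\theta=C'\varepsilon$ with $C'=C'(r)$ large. By Chebyshev's inequality, a
word drawn from $p_\theta^{\otimes k}$ whp lies in $\cW$ and has likelihood
ratio at most $e^{2C\theta^2k}$. Hence $p(\cW)\ge n^{-C''\varepsilon^2}$ for a
constant $C''=C''(r)$.

Let $N$ count the clean vertices with $D(v)\in\cW$. By \eqref{eq:words},
\[
\EE N=(1+o(1))np(\cW),\qquad
\EE N^2\le(1+o(1))(\EE N)^2+n^{1+4\beta}.
\]
For small $\varepsilon$ this gives $N\ge\frac12n^{1-C''\varepsilon^2}$ whp. By
Cauchy--Schwarz,
\[
\kappa_{\mathrm H}\ge\frac{N^2/|\cW|-n}{n^2}
\ge\tfrac14n^{-1+2\varepsilon-2C''\varepsilon^2}-n^{-1}\ge n^{-1+\varepsilon},
\]
provided $2C''\varepsilon<1$.
\end{proof}

\end{document}
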